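# The Optimal First-Order Complexity of Semi-Infinite Nonconvex Constrained Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex min-max problems with infinitely many nonconvex constraints, where the squared constraint violation satisfies a Łojasiewicz inequality with exponent $\theta$. For $\theta\in[1/2,1)$, Melcher et al. obtained an $\epsilon$-KKT point in $O(\epsilon^{-3\theta/(1-\theta)})$ outer iterations. Under a weaker regularity assumption, we show that the deterministic oracle complexity, counting all inner steps, is
$$
\Theta(\epsilon^{-2})\quad\text{for }\theta<\tfrac34,\qquad\qquad \Theta\big(\epsilon^{-\frac{3-2\theta}{2-2\theta}}\big)\quad\text{for }\theta\ge\tfrac34 .
$$
The optimal exponent therefore jumps from $2$ to $3$ at $\theta=3/4$. One algorithm attains both rates without knowing $\theta$. The upper and lower bounds also match for separate stationarity, feasibility and slackness tolerances. For strongly concave inner problems with condition number $\kappa$, the optimal dependence on $\kappa$ is a factor $\sqrt\kappa$, up to logarithms.

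## 1 Introduction

Worst-case models in learning and control often place an adversary in both the objective and the constraints. They take the form
$$
\min_{x\in\mathbb R^n}\max_{y\in Y}\phi(x,y)\quad\text{s.t.}\quad \psi(x,w)\le0\quad\forall w\in W. \tag{1}
$$
Here $Y,W$ are nonempty closed convex sets, and $\phi,\psi$ are smooth and may be nonconvex in $x$. We write $f(x)=\max_{y\in Y}\phi(x,y)$ and $g(x)=\max_{w\in W}\psi(x,w)$.

The first non-asymptotic guarantee for (1) is due to Melcher et al. [1, Theorem 4.2]. Their dynamic barrier method takes $O(\epsilon^{-3})$, $O(\epsilon^{-6\theta})$ and $O(\epsilon^{-3\theta/(1-\theta)})$ iterations to reach stationarity, feasibility and complementary slackness, respectively. Each iteration uses a logarithmic number of ascent steps. This paper determines the best possible rates.

### 1.1 Literature Review

**Nonconvex constrained optimization.** With finitely many smooth constraints, proximal penalty methods need $\tilde O(\epsilon^{-3})$ gradients under the regularity condition corresponding to $\theta=1/2$ [3]. The rate $O(\epsilon^{-2})$ is known for exact penalty methods with a bounded penalty parameter [4], for level-constrained methods under a uniform constraint qualification [5], and for smoothed exact penalty methods under local nonsingularity [6]. These results concern bounded multipliers. For $\theta\ge3/4$, the multiplier may have to diverge as $\epsilon\to0$.

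**Min-max optimization.** Without functional constraints, nonconvex–strongly-concave problems have complexity $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ [7, 8, 9]. The lower bounds in [8, 9] insert quadratic dual chains into the zero-chain of Carmon et al. [10]. When the inner problem only satisfies the Polyak–Łojasiewicz (PL) inequality, a factor $\kappa$ is necessary [11].

**Semi-infinite programming.** Classical discretization and exchange methods are surveyed in [12]. Melcher and Yazdandoost Hamedani [2] recently extended [1] to merely concave inner problems and convex primal domains, using $\tilde O(\epsilon^{-3/(1-\theta)})$ gradients. Neither [1] nor [2] gives a lower bound in terms of $\theta$, to our knowledge.

### 1.2 Applications

**Multi-task learning with tight budgets.** The main example of [1] minimizes the robust loss of one task subject to a budget on the robust loss of another. Suppose the budget equals the smallest attainable loss of the second task. Then $\nabla g$ vanishes on the feasible set. By Proposition 2.1 below, a nontrivial constraint of this kind can satisfy our regularity assumption only with $\theta\ge3/4$. Tight budgets thus fall in the harder regime.

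**Contributions.** For a common tolerance $\epsilon$, the results compare as follows.

| Exponent | [1], outer iterations | This paper, all oracle calls |
|---|---|---|
| $1/2\le\theta<3/4$ | $O(\epsilon^{-3\theta/(1-\theta)})$ | $\Theta(\epsilon^{-2})$ |
| $\theta=3/4$ | $O(\epsilon^{-9})$ | $\Theta(\epsilon^{-3})$ |
| $3/4<\theta<1$ | $O(\epsilon^{-3\theta/(1-\theta)})$ | $\Theta(\epsilon^{-(3-2\theta)/(2-2\theta)})$ |

The main new ingredient is a two-scale hard instance. It shows that the multiplier size, the factor $\epsilon^{-2}$ and the factor $\sqrt\kappa$ must be paid as a product. We also show that the assumptions of [1], as stated, allow a nontrivial constraint only for $\theta=1/2$. Our results hold under a weaker assumption that is meaningful for every $\theta\in[1/2,1)$.

## 2 Preliminaries

**Notation.** Norms are Euclidean and $[t]_+=\max\{t,0\}$. An *oracle call* at $(x,y,w)\in\mathbb R^n\times Y\times W$ returns the values and gradients of $\phi$ and $\psi$. Projections onto $Y$ and $W$ are available. The *inner gap* of $(x,y,w)$ is
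$$\max\{f(x)-\phi(x,y),\ g(x)-\psi(x,w)\}.$$

**Definition 2.1.** A pair $(x,\lambda)$ with $\lambda\ge0$ is an *$(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT pair* if
$$
\|\nabla f(x)+\lambda\nabla g(x)\|\le\epsilon_1,\qquad [g(x)]_+\le\epsilon_2,\qquad|\lambda g(x)|\le\epsilon_3 .
$$
Equal tolerances give the $\epsilon$-KKT condition of [1].

**Assumption 2.1 (Objective).**

1. $\nabla\phi$ is $L$-Lipschitz on $\mathbb R^n\times Y$.
2. $\|\nabla_x\phi\|\le C$ on $\mathbb R^n\times Y$.
3. Either $\phi(x,\cdot)$ is $\eta$-strongly concave for all $x$, or $Y$ is the whole space, the maximum is attained, and $\|\nabla_y\phi(x,y)\|^2\ge2\eta(f(x)-\phi(x,y))$ for all $x,y$.

**Assumption 2.2 (Constraint).** The same three conditions hold for $\psi$, $W$ and $g$.

These are the corresponding assumptions of [1] with the constants merged. We take $L\ge\max\{1,\eta\}$ and $C\ge1$, and set $\kappa=L/\eta$.

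Let $\Delta\ge1$ bound both $f(x_0)-\inf f+[g(x_0)]_+$ and the inner gap of the starting triple. The condition $\inf f>-\infty$ is also needed in the telescoping argument of [1].

### 2.1 The Regularity Assumption and Its Relation to Earlier Work

After dividing by $\psi$, the regularity condition of [1] reads
$$
\psi(x,w)^{2\theta-1}\le\mu\|\nabla_x\psi(x,w)\|\quad\text{whenever }\psi(x,w)>0. \tag{2}
$$
We keep this inequality for small violations and truncate it for large ones.

**Assumption 2.3.** For some $\mu\ge1$ and $\theta\in[1/2,1)$,
$$
\min\{\psi(x,w),1\}^{2\theta-1}\le\mu\|\nabla_x\psi(x,w)\|\quad\text{whenever }\psi(x,w)>0 .
$$

**Proposition 2.1.** *Let Assumption 2.2 hold.*

*(a) If (2) holds with $\theta\in(0,1)\setminus\{1/2\}$, then $\psi\le0$ on $\mathbb R^n\times W$. Hence (2), with any $\theta\in(0,1)$, implies Assumption 2.3 with $\theta=1/2$.*

*(b) If Assumption 2.3 holds with $\theta<3/4$, then it holds with $\theta=1/2$ and a constant depending only on $\mu,L,\theta$.*

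The proof is in Appendix A.2. It follows the gradient ascent flow, as Masiha et al. [13] do to rule out certain global PL-type inequalities.

From now on, set
$$
p=\begin{cases}0,&\theta<3/4,\\ 2\theta-1,&\theta\ge3/4,\end{cases}
\qquad\qquad
\Lambda_*=\max\big\{\epsilon_2^{-p},\ \epsilon_3^{-p/(1-p)}\big\}.
$$
Enlarge $\mu$ as in Proposition 2.1(b) if necessary. Taking $w$ to be a maximizer and using Lemma A.1(i) gives
$$
\min\{g(x),1\}^p\le\mu\|\nabla g(x)\|\quad\text{whenever }g(x)>0. \tag{3}
$$
Constants in $O(\cdot)$ may depend on $L,C,\mu,\Delta,\theta$. They do not depend on $\kappa$, the tolerances or the dimensions.

## 3 Proposed Approach

We use the penalty function $F_\Lambda=f+\Lambda[g]_+$ and double $\Lambda$ until the violation is small enough. Put
$$
\bar L=3\kappa L,\qquad \tau_\Lambda=\frac{\epsilon_1^2}{512\,\bar L\Lambda^2}.
$$
A *stage* with parameter $\Lambda\ge1$ starts from a triple with primal point $x^{\rm in}$. It must return $(x,y,w)$ and $\lambda\in[0,\Lambda]$ such that

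- **(S1)** $\|\nabla f(x)+\lambda\nabla g(x)\|\le\epsilon_1$;
- **(S2)** $\Lambda[g(x)]_+-\lambda g(x)\le\epsilon_1^2/4$;
- **(S3)** $F_\Lambda(x)\le F_\Lambda(x^{\rm in})+1/\Lambda$;
- **(S4)** the inner gap is at most $\tau_\Lambda$.

> **Algorithm 1.** Start from $(x_0,y_0,w_0)$. For $\Lambda=1,2,4,\dots$:
> 1. Run a stage from the current triple to obtain $(x,y,w,\lambda)$.
> 2. If $\psi(x,w)\le\frac12\min\{\epsilon_2,\epsilon_3/\Lambda\}$, output $(x,\lambda)$ and stop.

We give two implementations of a stage. The first has closed-form steps and covers both strongly concave and PL inner problems. An *ascent step* is a projected gradient step in $y$ and in $w$ with stepsize $1/L$.

> **Stage A.** Set $M=8\Lambda\bar L$ and $\tau=\tau_\Lambda$. Take $\lceil\kappa\log(\Delta/\tau)\rceil$ ascent steps. Then repeat:
> 1. Evaluate $G_\phi=\nabla_x\phi(x,y)$, $G_\psi=\nabla_x\psi(x,w)$ and $\hat g=\psi(x,w)$.
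> 2. Let $\lambda$ maximize $\lambda\hat g-\frac1{2M}\|G_\phi+\lambda G_\psi\|^2$ over $[0,\Lambda]$. Set $d=-(G_\phi+\lambda G_\psi)/M$.
> 3. Set $V=\frac M2\|d\|^2+\Lambda[\hat g]_+-\lambda\hat g$. If $V\le8\Lambda\tau$, return $(x,y,w,\lambda)$.
> 4. Replace $x$ by $x+d$ and take $\lceil\kappa\log(2+\bar L\|d\|^2/\tau)\rceil$ ascent steps.

The number of ascent steps depends on $\|d\|$. This lets us charge their cost to the decrease of $F_\Lambda$, so no logarithm appears in the total.

The second implementation is for the case where both inner problems are strongly concave.

> **Stage B.** Set $M=4\Lambda L$ and $\zeta=c\,\tau_\Lambda$, where $c\in(0,1]$ is a small constant depending on $L$ and $C$. With $\bar x$ the current point, let $x_\lambda$ minimize $f+\lambda g+\frac M2\|\cdot-\bar x\|^2$. To *test* $\lambda$, use Lemma A.2 to compute a triple with $\|x-x_\lambda\|\le\zeta$ and inner gap at most $\zeta$, and record $\hat g(\lambda)=\psi(x,w)$. Repeat:
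> 1. If $\hat g(0)\le0$, select $\lambda=0$. Otherwise, if $\hat g(\Lambda)\ge0$, select $\lambda=\Lambda$. Otherwise, bisect $[0,\Lambda]$, keeping $\hat g(\lambda_-)>0\ge\hat g(\lambda_+)$, until $\lambda_+-\lambda_-\le\zeta$, and select $\lambda=\lambda_-$.
> 2. Let $(x,y,w)$ be the triple computed for $\lambda$. If $M\|x-\bar x\|\le\epsilon_1/2$, return it with $\lambda$. Otherwise make it the current triple.

**Remark 3.1.** Stage A is an inexact prox-linear penalty method in the tradition of [4]. A scalar dual problem on $[0,\Lambda]$ also appears in [2]. Stage B combines the proximal acceleration of [7] with a search over one multiplier, as in [14]. No step uses $\theta$ or $\mu$.

## 4 Convergence Analysis

Throughout, $\epsilon_1,\epsilon_2,\epsilon_3\in(0,1]$. We first bound the cost of one stage.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let the input have inner gap at most $\Delta$. Put $\Delta_\Lambda=F_\Lambda(x^{\rm in})-\inf f$.*

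**(I)** *Stage A achieves (S1)–(S4) in $O\big((1+\Delta_\Lambda)\kappa^2\Lambda\epsilon_1^{-2}\big)$ oracle calls.*

**(II)** *If both inner problems are strongly concave, Stage B does so in $O\big((1+\Delta_\Lambda)\sqrt\kappa\,\Lambda\epsilon_1^{-2}\log^3(2\kappa\Lambda/\epsilon_1)\big)$ calls.*

*Proof.* See Appendix A.3. ∎

Regularity limits how large $\Lambda$ can become. It also keeps $\Delta_\Lambda$ bounded as $\Lambda$ grows, even from an infeasible start.

**Theorem 4.2 (Upper bound).** *Let Assumptions 2.1–2.3 hold, and let $\epsilon_1^2\le\min\{\epsilon_2,\epsilon_3\}$. Algorithm 1 outputs an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT pair with $\lambda=O(\Lambda_*)$. With Stage A, the total number of oracle calls is*
$$
O\big(\kappa^2\,\Lambda_*\,\epsilon_1^{-2}\big).
$$
*With Stage B and strongly concave inner problems, it is*
$$
O\big(\sqrt\kappa\,\Lambda_*\,\epsilon_1^{-2}\log^3(2\kappa\Lambda_*/\epsilon_1)\big).
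$$

*Proof.* See Appendix A.4. ∎

**Theorem 4.3 (Lower bound).** *There are absolute constants $L,C,\kappa_0$ such that, for each $\theta\in[1/2,1)$, the following holds with some $c_\theta>0$. Let $\kappa\ge\kappa_0$ and $\epsilon_1^2\le c_\theta\min\{\epsilon_2,\epsilon_3\}$. For every deterministic algorithm there is an instance of (1) on which it needs at least*
$$
c_\theta\,\sqrt\kappa\,\Lambda_*\,\epsilon_1^{-2}
$$
*oracle calls to output an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT pair.*

*The instance satisfies Assumptions 2.1–2.3 with $\eta=L/\kappa$, $\mu=1$ and $\Delta=2+1/(1-p)$. Both inner problems are strongly concave and $x_0$ is feasible. If $p=0$, the instance also satisfies (2) with $\theta=1/2$.*

*Proof.* See Appendix A.5. ∎

**Remark 4.1.**

**(i) Equal tolerances.** Here $\Lambda_*\epsilon^{-2}=\epsilon^{-2-p/(1-p)}$, which gives the table in Section 1.

**(ii) Under the assumptions of [1].** Proposition 2.1(a) allows us to take $p=0$. Thus $O(\epsilon^{-2})$ calls give a single pair with stationarity residual at most $\epsilon$ and both other residuals at most $\epsilon^2$.

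**(iii) The three separate rates.** For $\theta\ge3/4$, choose the tolerances $(\epsilon,\epsilon,\epsilon^{2-2\theta})$. One run then has complexity exponents
$$
1+2\theta,\qquad 1+2\theta,\qquad \frac{1+2\theta}{2-2\theta}
$$
for the three residuals. Each is strictly smaller than its counterpart $3$, $6\theta$, $3\theta/(1-\theta)$ in [1].

**(iv) Scope.** The lower bound concerns deterministic algorithms, in a dimension that grows with the accuracy. For fixed $\kappa$, the bounds match up to constants. Jointly in $\kappa$ and the tolerances, they match up to logarithms in the strongly concave case. We do not claim that the factor $\kappa^2$ is optimal in the PL case.

The dependence on $\kappa$ also yields a result for merely concave inner problems. Following [2], measure stationarity by the Moreau envelope residual $2\ell\|x-\hat x\|$, where $\ell=(1+\lambda)L$ and $\hat x$ minimizes $f+\lambda g+\ell\|\cdot-x\|^2$.

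**Corollary 4.4.** *Keep Assumption 2.3, and replace condition 3 in Assumptions 2.1 and 2.2 by concavity and compactness of $Y$ and $W$. A pair with Moreau envelope, feasibility and slackness residuals at most $\epsilon$ can be found in $\tilde O(\epsilon^{-3})$ calls if $\theta<3/4$, and in $\tilde O(\epsilon^{-(2-\theta)/(1-\theta)})$ calls otherwise.*

*Proof.* See Appendix A.4. ∎

Both exponents are below the exponent $3/(1-\theta)$ of [2]. The hypotheses differ, however: [2] allows a convex primal domain and imposes regularity only on a compact set assumed to contain its iterates.

## Appendix

### A.1 The inner maximization problems

**Lemma A.1.** *Under Assumption 2.2, the following hold. The analogous statements hold for $\phi$ and $f$ under Assumption 2.1.*

*(i) We have $\nabla g(x)=\nabla_x\psi(x,w^*)$ for every maximizer $w^*$, and $\nabla g$ is $2\kappa L$-Lipschitz. Under strong concavity, the maximizer is $\kappa$-Lipschitz in $x$.*

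*(ii) An ascent step multiplies $g(x)-\psi(x,w)$ by at most $1-1/\kappa$.*

*(iii) For fixed $w$, the function $E=g-\psi(\cdot,w)$ satisfies*
$$
\|\nabla E(x)\|^2\le2\bar LE(x),\qquad E(x+d)\le2E(x)+\bar L\|d\|^2 .
$$

*Proof.* Part (i) is standard; see [15, Lemma A.5] and [16, Lemma 4.3].

In the PL case, (ii) is [17, Theorem 1]. In the strongly concave case, the new point $w^+$ satisfies
$$\psi(x,w^+)\ge\psi(x,w')-\tfrac{L-\eta}2\|w'-w\|^2\qquad\text{for all }w'\in W.$$
Take $w'=w+(w^*-w)/\kappa$ and apply strong concavity.

For (iii), $E$ is nonnegative on $\mathbb R^n$ and has an $\bar L$-Lipschitz gradient. This gives the first inequality. The second follows from the descent lemma and $\|\nabla E\|\|d\|\le E+\frac{\bar L}2\|d\|^2$. ∎

Next we consider the subproblem of Stage B, where $M=4\Lambda L$. The functions $f$ and $g$ are $C$-Lipschitz and $L$-weakly convex. So for $\lambda\in[0,\Lambda]$, the function
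$$\Phi_\lambda=f+\lambda g+\tfrac M2\|\cdot-\bar x\|^2$$
is $(M/2)$-strongly convex. Its optimality condition gives
$$
\nabla f(x_\lambda)+\lambda\nabla g(x_\lambda)=M(\bar x-x_\lambda),\qquad\|x_\lambda-\bar x\|\le C,\qquad\|x_\lambda-x_{\lambda'}\|\le C|\lambda-\lambda'|. \tag{4}
$$

We use the following result of [18], stated here for maximization. Let $D$ be concave on a closed convex set $\Xi$. Suppose that at each $\xi\in\Xi$ an oracle supplies an affine function $l_\xi$ with
$$
0\le l_\xi(\xi')-D(\xi')\le\tfrac{L'}2\|\xi'-\xi\|^2+\varsigma\qquad\forall\xi'\in\Xi. \tag{5}
$$
Then $k$ iterations of the fast gradient method, started within distance $r$ of a maximizer, give a point of $\Xi$ with error $O(L'r^2/k^2+k\varsigma)$. The implied constant is absolute.

**Lemma A.2.** *Let both inner problems be strongly concave, and let $(\bar x,\bar y,\bar w)$ have inner gap at most $\Delta$. For $\lambda\in[0,\Lambda]$ and $\zeta\in(0,1/2]$, a triple with $\|x-x_\lambda\|\le\zeta$ and inner gap at most $\zeta$ can be computed in $O(\sqrt\kappa\log^2(\kappa\Lambda/\zeta))$ calls.*

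*Proof.* Use the variable $\xi=(y,\sqrt\lambda\,w)\in\Xi=Y\times\sqrt\lambda\,W$, omitting $w$ if $\lambda=0$. Set
$$
S(x,\xi)=\phi(x,y)+\lambda\psi(x,w)+\tfrac M2\|x-\bar x\|^2,\qquad D(\xi)=\min_xS(x,\xi).
$$
In $\xi$, the function $S$ is $L$-smooth and $\eta$-strongly concave. In $x$, it is $(3M/2)$-smooth and $(M/2)$-strongly convex. Moreover, $\nabla_xS$ is Lipschitz in $\xi$ with constant $L\sqrt{1+\lambda}\le\sqrt{ML/2}$.

The function $D$ is $\eta$-strongly concave. Let $\xi^*$ maximize $S(x_\lambda,\cdot)$. Since $\nabla_xS(x_\lambda,\xi^*)=0$, the pair $(x_\lambda,\xi^*)$ is a saddle point, so $\xi^*$ maximizes $D$.

Given $\xi$, gradient descent from $\bar x$ finds $\tilde x$ with $\|\nabla_xS(\tilde x,\xi)\|^2\le\varsigma$ in $O(\log(\Lambda/\varsigma))$ calls. For all $\xi'\in\Xi$,
$$
0\le S(\tilde x,\xi')-D(\xi')\le\tfrac1M\|\nabla_xS(\tilde x,\xi')\|^2\le\varsigma+L\|\xi'-\xi\|^2 .
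$$
Hence the linearization of $S(\tilde x,\cdot)$ at $\xi$ satisfies (5) with $L'=3L$. By strong concavity, $O(\sqrt\kappa)$ fast gradient iterations reduce a squared distance $r^2$ from $\xi^*$ to at most $r^2/2+O(\kappa^{3/2}\varsigma)$.

Start from $(\bar y,\sqrt\lambda\,\bar w)$. By (4) and Lemma A.1(i), its distance from $\xi^*$ is at most
$$\sqrt{2\Lambda}\,\big(\sqrt{2\Delta/\eta}+\kappa C\big)=O(\kappa\sqrt\Lambda).$$
Take $\varsigma$ to be a small multiple of $\zeta^2\kappa^{-3/2}$. After $O(\log(\kappa\Lambda/\zeta))$ restarts, $\|\xi-\xi^*\|\le\zeta/2$. The corresponding $\tilde x$ satisfies
$$
\|\tilde x-x_\lambda\|\le\tfrac2M\|\nabla_xS(\tilde x,\xi^*)\|\le\tfrac2M\big(\sqrt\varsigma+\sqrt{ML/2}\;\zeta/2\big)\le\zeta .
$$
Finally, apply the same restarted method, now with exact gradients, to $\phi(\tilde x,\cdot)$ from $\bar y$ and to $\psi(\tilde x,\cdot)$ from $\bar w$. The initial distances are $O(\kappa)$, so the inner gap falls below $\zeta$ within the stated cost. ∎

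### A.2 Proof of Proposition 2.1

Fix $w$, and write $h=\psi(\cdot,w)$ and $r=2\theta-1$. Suppose $h(x)>0$. The ascent flow $\dot x(t)=\nabla h(x(t))$ from $x$ exists for all time, because $\nabla h$ is Lipschitz. Under either regularity condition, $\|\nabla h\|$ is bounded away from zero where $h$ lies in a given compact subset of $(0,\infty)$. Thus $h$ increases to $+\infty$ along the flow.

**(a)** Condition (2) gives $h^r\le\mu C$ wherever $h>0$. For $r>0$, this contradicts the unboundedness of $h$.

For $r<0$, it gives $h\ge(\mu C)^{1/r}$ on $\{h>0\}$. This set is then open and closed, so it equals $\mathbb R^n$. But along the descent flow from $x$ we have $\|\nabla h\|\ge h(x)^r/\mu$, which forces $h\to-\infty$. This is again a contradiction.

**(b)** Here $0\le r<1/2$. Along the ascent flow, almost everywhere,
$$
\tfrac d{dt}\|\nabla h\|^2\le2L\|\nabla h\|^2=2L\,\tfrac d{dt}h .
$$
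Let $h_0=(4L\mu^2)^{-1/(1-2r)}\le1$. If $h(x)<h_0$, integrate until $h$ reaches $h_0$ to obtain
$$
\|\nabla h(x)\|^2\ge h_0^{2r}/\mu^2-2Lh_0=h_0^{2r}/(2\mu^2).
$$
If $h(x)\ge h_0$, the same bound follows directly from Assumption 2.3. ∎

### A.3 Proof of Theorem 4.1

**Part (I).** By Lemma A.1(ii) and (iii), the inner gap is at most $\tau$ whenever step 1 is executed. Lemma A.1(iii) and the smoothness of $\phi$ and $\psi$ give
$$
f(x+d)\le f(x)+G_\phi^\top d+2\bar L\|d\|^2+2\tau,\qquad
g(x+d)\le\hat g+G_\psi^\top d+2\bar L\|d\|^2+2\tau .
$$
The function maximized in step 2 has derivative $\hat g+G_\psi^\top d$ at $\lambda$. Optimality therefore implies
$$\Lambda[\hat g+G_\psi^\top d]_+=\lambda(\hat g+G_\psi^\top d).$$
Using $1+\Lambda\le2\Lambda$ and $\hat g\le g(x)$, we obtain
$$
F_\Lambda(x+d)\le f(x)+\lambda\hat g-M\|d\|^2+4\Lambda\bar L\|d\|^2+4\Lambda\tau\le F_\Lambda(x)-V+4\Lambda\tau .
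$$
A nonterminal iteration has $V>8\Lambda\tau$, so it decreases $F_\Lambda$ by at least $V/2$. Hence the stage terminates, (S3) holds, and the nonterminal values of $V$ sum to at most $2\Delta_\Lambda$.

Since $\bar L\|d\|^2/\tau\le V/(4\Lambda\tau)$, a nonterminal iteration costs $O(\kappa V/(\Lambda\tau))$ calls. Together these iterations cost
$$O\big(\kappa\Delta_\Lambda/(\Lambda\tau)\big)=O(\Delta_\Lambda\kappa^2\Lambda\epsilon_1^{-2}).$$
The initial ascent steps cost $O(\kappa\log(2\kappa\Lambda/\epsilon_1))$, which is within the claimed bound.

It remains to check the output. We already have (S4). At termination,
$$\|G_\phi+\lambda G_\psi\|^2\le2MV\le\epsilon_1^2/4.$$
By Lemma A.1(iii), passing to the exact gradients changes this vector by at most $2\Lambda\sqrt{2\bar L\tau}=\epsilon_1/8$. This proves (S1). The map $t\mapsto\Lambda[t]_+-\lambda t$ is $\Lambda$-Lipschitz, so the left side of (S2) is at most $V+\Lambda\tau\le9\Lambda\tau\le\epsilon_1^2/4$.

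**Part (II).** By (4), the map $\lambda\mapsto g(x_\lambda)$ is $C^2$-Lipschitz. Also $|\hat g(\lambda)-g(x_\lambda)|\le(C+1)\zeta$. The three selection rules therefore give, respectively,

- $\lambda=0$ and $g(x_\lambda)\le O(\zeta)$;
- $\lambda=\Lambda$ and $g(x_\lambda)\ge-O(\zeta)$;
- $|g(x_\lambda)|=O(\zeta)$.

In each case $\Lambda[g(x_\lambda)]_+-\lambda g(x_\lambda)=O(\Lambda\zeta)$. Since $\Phi_\lambda(x_\lambda)\le\Phi_\lambda(\bar x)\le F_\Lambda(\bar x)$, it follows that
$$
F_\Lambda(x_\lambda)+\tfrac M2\|x_\lambda-\bar x\|^2\le F_\Lambda(\bar x)+O(\Lambda\zeta).
$$
Replacing $x_\lambda$ by the computed point $x$, in these estimates and in the first identity of (4), adds errors of order $\kappa\Lambda\zeta$. For small enough $c$, the total error in each is at most $\epsilon'=\epsilon_1^2/(16M)$. Thus
$$
\begin{aligned}
\|\nabla f(x)+\lambda\nabla g(x)\|&\le M\|x-\bar x\|+\epsilon',\\
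\Lambda[g(x)]_+-\lambda g(x)&\le\epsilon',\\
F_\Lambda(x)+\tfrac M2\|x-\bar x\|^2&\le F_\Lambda(\bar x)+\epsilon' .
\end{aligned}
$$
Every nonterminal iteration decreases $F_\Lambda$ by at least $\epsilon'$, and the terminal one satisfies (S1)–(S4). There are at most $1+\Delta_\Lambda/\epsilon'$ iterations. Each makes $O(\log(\Lambda/\zeta))$ tests, so Lemma A.2 gives the bound. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.4

**Proof of Theorem 4.2.** Let $t_\Lambda=\min\{\epsilon_2,\epsilon_3/\Lambda\}$. By hypothesis, $t_\Lambda\ge\epsilon_1^2/\Lambda\ge2\tau_\Lambda$.

*Part 1: correctness.* Suppose the stopping test succeeds. Then (S4) gives $g(x)\le t_\Lambda\le\epsilon_2$. If $g(x)\ge0$, then $\lambda g(x)\le\Lambda t_\Lambda\le\epsilon_3$. If $g(x)<0$, then (S2) gives $|\lambda g(x)|\le\epsilon_1^2/4\le\epsilon_3$. Stationarity is (S1).

*Part 2: the size of $\Lambda$.* Suppose the test fails. Then $g(x)>t_\Lambda/2\ge\epsilon_1^2/(2\Lambda)$, and (S2) forces $\lambda>\Lambda/2$. By (S1), $\|\nabla g(x)\|\le4C/\Lambda$. With $A=4\mu C$, inequality (3) gives
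$$
(t_\Lambda/2)^p\le\min\{g(x),1\}^p\le A/\Lambda. \tag{6}
$$
Hence either $\Lambda\le2A\epsilon_2^{-p}$ or $\Lambda^{1-p}\le2A\epsilon_3^{-p}$. The algorithm therefore stops with $\Lambda\le2(2A)^{1/(1-p)}\Lambda_*$.

*Part 3: the size of $\Delta_\Lambda$.* We have $\Delta_1\le\Delta$. After a failed test at $x$, (S3) gives
$$
\Delta_{2\Lambda}\le\Delta_\Lambda+1/\Lambda+\Lambda g(x),\qquad\Lambda g(x)\le\Delta_\Lambda+1 .
$$
For the $O(1)$ stages with $\Lambda\le A$, we use $\Delta_{2\Lambda}\le2\Delta_\Lambda+2$. If the test fails with $\Lambda>A$, then (6) implies $p>0$ and
$$\Lambda g(x)\le A(A/\Lambda)^{(1-p)/p}.$$
These increments form a convergent geometric series, as do the terms $1/\Lambda$. Thus $\Delta_\Lambda=O(1)$ in every stage.

Summing the bounds of Theorem 4.1 over $\Lambda=1,2,4,\dots$ completes the proof. ∎

**Proof of Corollary 4.4.** For $\eta\le1$, subtract $\frac\eta2\|y-y_0\|^2$ from $\phi$ and $\frac\eta2\|w-w_0\|^2$ from $\psi$. This changes $f$ and $g$ uniformly by $O(\eta)$, with constants depending on the diameters of $Y$ and $W$. Assumption 2.3 is preserved, because $\psi$ decreases and $\nabla_x\psi$ is unchanged.

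Apply Theorem 4.2 with Stage B and all tolerances equal to $\epsilon/4$. The output has $\lambda=O(\Lambda_*)$, uniformly in $\eta$. Let $\hat x_\eta$ be the analogue of $\hat x$ for the regularized functions. Both proximal objectives are $\ell$-strongly convex, and they differ by $O((1+\lambda)\eta)$. Hence
$$\|x-\hat x_\eta\|\le\epsilon/(4\ell),\qquad\|\hat x-\hat x_\eta\|=O(\sqrt\eta).$$
All three residuals of the original problem are therefore at most $\epsilon/2+O(\Lambda_*\sqrt\eta)$. Take $\eta$ to be a small multiple of $\epsilon^2/\Lambda_*^2$. The cost is $\tilde O(\Lambda_*^2\epsilon^{-3})$. ∎

### A.5 Proof of Theorem 4.3

In this subsection, constants in $O(\cdot)$ are absolute. Set
$$
\delta=\min\{\epsilon_2,\epsilon_3^{1/(1-p)}\},\qquad\beta=\delta^{1-p}.
$$
Then $\Lambda_*=\beta/\delta$, $\ \delta\le\beta\le1$, and $\beta\ge\min\{\epsilon_2,\epsilon_3\}$.

The construction works as follows. One scalar variable enforces regularity and forces $\lambda$ to be of order $\Lambda_*$. To preserve both properties, the rest of $g$ may vary by only $\delta$, so it can change the Lagrangian by only $O(\beta)$. We reuse this small range about $1/\beta$ times. The objective is a staircase with steps of height about $\beta$, and the direction of each step is revealed only after a long chain in the constraint has been traversed.

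#### Step 1: Forcing a large multiplier

Let $\gamma:\mathbb R\to\mathbb R$ solve
$$
\gamma'=\big(\min\{\max\{\gamma,\delta\},1\}\big)^p,\qquad\gamma(0)=0 .
$$
Then $\delta^p\le\gamma'\le1$. Moreover, $\gamma'$ is $1$-Lipschitz. This is clear for $p=0$. For $p\ge1/2$, we have $\gamma''=p\gamma^{2p-1}\le1$ where $\delta<\gamma<1$, and $\gamma'$ is constant on each of the two remaining intervals.

Let $\bar z=\gamma^{-1}(2)$, so that $\bar z\le1+1/(1-p)$. Define
$$
\rho(z)=\int_z^\infty\min\{1,[\bar z+1-t]_+\}\,dt .
$$
This function is nonnegative, $1$-Lipschitz and $1$-smooth, and $\rho'(z)=-1$ for $z\le\bar z$.

**Lemma A.3.** *Let $t\in[\gamma(z)-\delta,\gamma(z)]$ and $\lambda\ge0$. Suppose that $|\rho'(z)+\lambda\gamma'(z)|\le1/2$, $\ t\le\epsilon_2$ and $\lambda t\le\epsilon_3$. Then*
$$
s_0\le\lambda/\Lambda_*\le3/2,\qquad\text{where } s_0=\tfrac12\,4^{-p/(1-p)} .
$$

*Proof.* Since $\gamma(z)\le\epsilon_2+\delta\le2$, we have $\rho'(z)=-1$. Thus $\lambda\gamma'(z)\in[1/2,3/2]$, and the upper bound follows from $\gamma'\ge\delta^p$.

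Suppose $\gamma(z)>2\delta$. Then $t>\gamma(z)/2>\delta$. So $\delta<\epsilon_2$, which means $\epsilon_3=\delta^{1-p}$. Using $\gamma'(z)\le\gamma(z)^p$, we get
$$\delta^{1-p}\ge\lambda t\ge\gamma(z)^{1-p}/4.$$
Therefore $\gamma(z)\le4^{1/(1-p)}\delta$ in all cases. It follows that $\gamma'(z)\le4^{p/(1-p)}\delta^p$, which gives the lower bound. ∎

#### Step 2: A chain with two scales

Let $K=\lceil1/\beta\rceil$, so that $\beta K\le2$. Let $B\ge2$ be an even integer, to be chosen later. The variables are $u\in\mathbb R^K$ and $v=(v_{ij})\in\mathbb R^{K\times B}$, with the conventions $v_{i0}=1$ and $v_{i,B+1}=0$.

The staircase is
$$
H(u)=-\sum_{i=1}^K\sigma(u_i),\qquad\sigma(t)=\int_0^t\operatorname{sign}(1-r)\min\{1,|r|,|1-r|\}\,dr .
$$
It is $1$-smooth, and satisfies $H(0)=0$, $\ H\ge-K/4$ and $\|\nabla H\|^2\le K$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/3,\infty)$. Let $\mathcal V_i$ be the set of vertices of $\{0,1\}^K$ whose first zero is in position $i$. Put
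$$
\chi_i(u)=\sum_{\bar u\in\mathcal V_i}\chi(\|u-\bar u\|).
$$
The supports belonging to distinct vertices are at distance at least $1/3$. So near any point, at most one summand of one $\chi_i$ is nonzero.

Fix a smooth, odd, nondecreasing function $\bar a$ that vanishes on $[-1/2,1/2]$ and equals $1$ on $[1,\infty)$. Let $a=|\bar a|$, $\ b=\tanh$ and $c_1=1+\max\bar a'$. Then $a$ is smooth, $|a'|=\bar a'$, and $b'\ge1/3$ on $[-1,1]$. Define
$$
Q_i=\frac1B\sum_{j=1}^Ba(v_{ij}),\qquad
P_i=a(Q_i)\,b(u_i)+\frac1B\sum_{j=1}^B\big(c_1\bar a(v_{ij})+a(v_{i,j-1})\,b(v_{ij})\big),
$$
$$
R(u,v)=-\frac12-c_0\sum_{i=1}^K\chi_i(u)^2P_i .
$$
We have $|P_i|\le c_1+2$, and only one term of the last sum is locally nonzero. Hence we can fix an absolute constant $c_0\in(0,1]$ such that, everywhere,
$$
-1\le R\le0,\qquad\|\nabla_uR\|\le1/12. \tag{7}
$$

**Lemma A.4.** *If $u_K=0$ and $0<s\le3/2$, then*
$$
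\|\nabla_u(H+sR)\|\ge\frac{c_0s}{12}\qquad\text{or}\qquad\|\nabla_v(H+sR)\|\ge\frac{c_0s}{12B}.
$$

*Proof.* If $\|\nabla H(u)\|>1/4$, then by (7) the first norm is at least $1/8\ge c_0s/12$.

Otherwise, since $|\sigma'(t)|=\min\{1,\operatorname{dist}(t,\{0,1\})\}$, the point $u$ lies within distance $1/4$ of a vertex. The last entry of this vertex is zero, so it belongs to some $\mathcal V_i$. Then $|u_i|\le1/4$, $\ \chi_i(u)=1$ and $\nabla\chi_i(u)=0$, and the other cutoffs vanish near $u$.

For every $j$, the choice of $c_1$ gives
$$
B\frac{\partial P_i}{\partial v_{ij}}
=a'(v_{ij})\big(a'(Q_i)b(u_i)+b(v_{i,j+1})\big)+c_1\bar a'(v_{ij})+a(v_{i,j-1})b'(v_{ij})
\ge a(v_{i,j-1})b'(v_{ij}).
$$
If $|v_{ij}|<1$ for some $j\in\{1,\dots,B\}$, take the first such $j$. The right side is then at least $1/3$, and the second alternative holds.

If there is no such $j$, then $Q_i=1$. In that case
$$-\partial_{u_i}(H+sR)=\sigma'(u_i)+sc_0b'(u_i)\ge sc_0/3,$$
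and the first alternative holds. ∎

#### Step 3: Inserting the index variable

As in [8, 9], we realize each link of the chain by a quadratic maximization. For an integer $N\ge2$, let
$$
q=1-1/N,\qquad\iota=q^{N-1}\ge1/3,\qquad\nu=\sqrt{(1-q^2)/\iota}\le2 .
$$
Let $J$ be the $N\times N$ tridiagonal matrix with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. Gershgorin's theorem gives $N^{-2}I\preceq J\preceq4I$. Direct multiplication gives $(J^{-1})_{kl}=q^{|k-l|}/(1-q^2)$.

For $\omega\in\mathbb R^N$, put
$$
\Gamma(\alpha,\alpha',\omega)=\nu(\alpha\omega_1-\alpha'\omega_N)-\tfrac12\omega^\top J\omega-\frac{\alpha^2+\alpha'^2}{2\iota}.
$$
By the formula for $J^{-1}$, the maximum over $\omega$ is $-\alpha\alpha'$. It is attained where $\nu\omega_k=(\alpha q^{k-1}-\alpha'q^{N-k})/\iota$. If $|\alpha|,|\alpha'|\le1$, this maximizer satisfies $\|\omega\|_\infty\le6/\nu$.

Introduce a vector $\omega_{ij}\in\mathbb R^N$ for each pair $(i,j)$, and define
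$$
\hat R=-\frac12-c_0\sum_i\chi_i^2\Big(a(Q_i)b(u_i)+\frac{c_1}B\sum_j\bar a(v_{ij})\Big)
+\frac{c_0}B\sum_{i,j}\Gamma\big(\chi_ia(v_{i,j-1}),\,\chi_ib(v_{ij}),\,\omega_{ij}\big).
$$
The maximum of $\hat R$ over $\|\omega\|_\infty\le6/\nu$ is exactly $R$.

Let $h=\sqrt{\delta/B}$. The instance has variables $x=(z,\sqrt\beta\,u,hv)$, $\ y\in Y=\mathbb R$, and $w=h\omega\in W=\{w:\|w\|_\infty\le6h/\nu\}$. Its functions are
$$
\phi(x,y)=\rho(z)+\beta H(u)-\tfrac12y^2,\qquad\psi(x,w)=\gamma(z)+\delta\hat R(u,v,\omega).
$$
Therefore
$$
f=\rho(z)+\beta H(u),\qquad g=\gamma(z)+\delta R(u,v). \tag{8}
$$

#### Step 4: Checking the assumptions

The function $\phi$ is $1$-smooth and $1$-strongly concave in $y$, and $\|\nabla_x\phi\|^2\le1+\beta K\le3$.

The part of $\psi$ that is quadratic in $w$ is $-\frac{c_0}2\sum_{i,j} w_{ij}^\top Jw_{ij}$, and the rest is affine in $w$. So $\psi(x,\cdot)$ is $(c_0/N^2)$-strongly concave. The quadratic part is $4$-smooth.

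The remainder of $\hat R$ locally involves only one index $i$. It is a polynomial, with bounded degree and coefficients, in $\chi_i(u)$, $b(u_i)$, $a(Q_i)$ and a bounded number of averages over $j$. The summands of these averages, and of $Q_i$, are functions of
$$(v_{i,j-1},v_{ij},\nu\omega_{ij1},\nu\omega_{ijN})\in\mathbb R^2\times[-6,6]^2$$
that are bounded together with their first two derivatives. Each variable occurs in at most two summands. Each average therefore has size $O(1)$, gradient norm $O(B^{-1/2})$ and Hessian norm $O(B^{-1})$ in $(v,\omega)$.

In the variables $(x,w)$, these bounds become $O(1)$, $O(\delta^{-1/2})$ and $O(\delta^{-1})$. Since $\beta\ge\delta$, the same bounds hold for $\chi_i(u)$ and $b(u_i)$. Multiplying by $\delta$ shows that $\psi$ satisfies conditions 1 and 2 of Assumption 2.2 with absolute constants $L$ and $C$.

Set $\kappa_0=4L/c_0$ and $N=\lfloor\sqrt{c_0\kappa/L}\rfloor\ge2$. Then $c_0/N^2\ge L/\kappa=\eta$, as required.

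By (7), $\psi\le g\le\gamma(z)$. Whenever $\psi>0$, it follows that
$$
\|\nabla_x\psi\|\ge\gamma'(z)\ge\min\{\psi,1\}^p\ge\min\{\psi,1\}^{2\theta-1}.
$$
This is Assumption 2.3 with $\mu=1$. For $p=0$, it also gives (2) with $\theta=1/2$.

Start with all variables equal to zero. Then $g(0)\le0$, the inner gap is $\delta c_0/(2\iota B)\le1$, and
$$f(0)-\inf f\le\bar z+\tfrac12+\tfrac{\beta K}4\le2+\tfrac1{1-p}.$$

#### Step 5: Every approximate KKT pair has $u_K\neq0$

Let $c_2=c_0s_0/12$, and require $c_\theta\le c_2^2/4$. Then $\epsilon_1^2\le c_2^2\beta/4$. Choose
$$
B=2\Big\lfloor\frac{c_2^2\beta^2}{4\delta\epsilon_1^2}\Big\rfloor .
$$
The argument of the floor is at least $\beta/\delta\ge1$, so $B\ge2$.

Suppose $(x,\lambda)$ is an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT pair with $u_K=0$. Lemma A.3, applied with $t=g(x)$, gives $s:=\lambda/\Lambda_*\in[s_0,3/2]$. By (8),
$$f+\lambda g=\rho(z)+\lambda\gamma(z)+\beta(H+sR).$$
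Lemma A.4 and the scaling of $u$ and $v$ now yield
$$
\|\nabla f(x)+\lambda\nabla g(x)\|\ge c_2\min\Big\{\sqrt\beta,\ \frac\beta{\sqrt{\delta B}}\Big\}\ge\sqrt2\,\epsilon_1 .
$$
This is a contradiction.

#### Step 6: Discovering $u_K$ takes many calls

Let $o_i=(i-1)\big(\frac B2(N+1)+1\big)$. Assign ranks to the coordinates by
$$
\operatorname{rk}(\omega_{ijk})=o_i+(j-1)(N+1)+k,\qquad\operatorname{rk}(v_{ij})=o_i+j(N+1),\qquad\operatorname{rk}(u_i)=o_{i+1}.
$$
Ranks need not be distinct. The coordinates $z$ and $y$ are unranked.

**Lemma A.5.** *Let $r\ge1$. If all coordinates of rank at least $r$ vanish, then so do the partial derivatives of $\phi$ and $\psi$ in all coordinates of rank greater than $r$.*

*Proof.* Consider a coordinate of rank greater than $r$. There are three cases.

*The coordinate is $\omega_{ijk}$.* It vanishes, as do its neighbors in $\omega_{ij}$ and the coordinate $v_{ij}$. The only term that can remain in the derivative is a multiple of $\chi_ia(v_{i,j-1})$, which occurs when $k=1$. If $j\ge2$, then $v_{i,j-1}=0$. If $j=1$, then $i\ge2$ and $u_{i-1}=0$, so $\chi_i=0$.

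*The coordinate is $v_{ij}$.* Then $v_{ij}=\omega_{ijN}=0$. Terms containing $a'(v_{ij})$ or $\bar a'(v_{ij})$ vanish. The remaining term is a multiple of $\nu\omega_{ijN}+\chi_ib(v_{ij})/\iota=0$.

*The coordinate is $u_i$.* Then $u_i=0$, so $\sigma'(u_i)=0$ and $\partial_{u_i}\chi_l=0$ for every $l$. Also $v_{ij}=0$ for all $j\ge B/2$. Hence $Q_i\le1/2$ and $a(Q_i)=0$. ∎

Let $T=\operatorname{rk}(u_K)$. We pass to arbitrary deterministic algorithms by a blockwise version of the resisting oracle in [10].

Replace each ranked coordinate $\xi$ of $(x,w)$ by $\langle\mathbf e_\xi,\boldsymbol\xi\rangle$. Here $\boldsymbol\xi\in\mathbb R^{T+1}$ is a new block of variables and $\mathbf e_\xi$ is a unit vector. If $\xi$ is a coordinate of $w$, restrict $\boldsymbol\xi$ to the ball of radius $6h/\nu$, and subtract
$$\tfrac\eta2\big(\|\boldsymbol\xi\|^2-\langle\mathbf e_\xi,\boldsymbol\xi\rangle^2\big)$$
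from $\psi$.

The new index set is a product of balls and does not depend on the vectors $\mathbf e_\xi$. Assumptions 2.1–2.3 and the initial bounds continue to hold with the same constants. The new functions $f$ and $g$ are those of (8) composed with a matrix that has orthonormal rows. The KKT residuals are therefore unchanged.

Consider an algorithm that makes fewer than $T$ calls, and regard its output as one last query. When query $r$ is issued, choose each $\mathbf e_\xi$ of rank $r$ orthogonal to the $\xi$-blocks of the first $r$ queries. After the last query, choose each remaining $\mathbf e_\xi$ orthogonal to the $\xi$-blocks of all queries. The block dimension $T+1$ allows these choices.

At query $r$, all coordinates of rank at least $r$ vanish. By Lemma A.5, the answer depends only on the vectors already chosen. So all answers are consistent with the final instance.

The output has $u_K=0$. By Step 5, no multiplier makes it an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT pair. Finally,
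$$
T\ge\frac{KBN}2\ge\frac{c_2^2}8\,N\,\frac\beta{\delta\,\epsilon_1^2}\ge c_\theta\sqrt\kappa\,\Lambda_*\,\epsilon_1^{-2}
$$
for sufficiently small $c_\theta$. ∎
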